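# Approximating Optimal Coupons in Multi-Slot VCG Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

An advertising platform can raise the revenue of a VCG auction by giving coupons to bidders. Shen et al. (2021) prove that finding the best coupons for a dataset of auctions is NP-hard, and they characterize the best coupon of one bidder when the others are fixed. We study how well all coupons can be optimized together, in their model with $n$ bidders, $m$ slots, no features and no reserve prices. Firstly, for $n\ge m+2$ we give a polynomial-time algorithm with approximation ratio $1+2\Gamma$, where $\Gamma=n(1+\ln m)/(n-m-1)$. Unless P = NP, this is optimal up to a constant factor whenever $2\le n-m\le m^{1-\varepsilon}$ for a fixed $\varepsilon>0$. Secondly, for $n\ge m^3$ we improve the ratio to $O(\sqrt{\log m}\,\log\log m)$. Finally, when $m$ is part of the input, every constant ratio is NP-hard to achieve, even if $n$ exceeds any fixed power of $m$.

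## Introduction

Many advertising platforms sell several slots at once through a VCG auction. A coupon is a per-click discount announced to a bidder in advance. Its holder bids more, so competitors pay more. However, the holder may win at a negative price, and the platform must weigh this subsidy against the additional competition.

Shen et al. (2021) introduce coupon optimization for this auction and prove it NP-hard. Their Theorem 1 decomposes an auction into sub-auctions with identical slots. Their Theorem 2 uses this decomposition to locate the best coupon of one bidder, given the other coupons. The resulting coordinate descent algorithm has no approximation guarantee, and Example 1 shows that it can miss all of the revenue.

In this work, we replace optimality in one coordinate by guarantees against the best coupon vector. We also replace NP-hardness by inapproximability. All results concern the no-feature case without reserve prices. Our contributions are the following.

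- For arbitrary click-through rates and $n\ge m+2$, we achieve ratio $1+2\Gamma$ (Theorem 1). We prove a matching $\Omega(\Gamma)$ lower bound for $2\le n-m\le m^{1-\varepsilon}$ (Theorem 3).
- For arbitrary click-through rates and $n\ge m^3$, we achieve ratio $O(\sqrt{\log m}\,\log\log m)$ by using subsidies deliberately (Theorem 2).
- For growing $m$ and $n\ge m^C$, with $C$ any constant, we prove that every constant ratio is NP-hard. The lower bound becomes $\Omega(\sqrt{\log\log m})$ if NP has no quasi-polynomial-time algorithms (Theorem 4).

### Related Works

Our work is closest to Shen et al. (2021) and to Shen et al. (2020), who prove NP-completeness for second-price auctions. We know of no published approximation ratio for the multi-slot problem. Auctions with coupons are affine maximizers, for which Likhodedov and Sandholm (2004) study parameter search and Balcan, Sandholm, and Vitercik (2016) study sample complexity.

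Our work is also related to computing personalized reserve prices from data. Roughgarden and Wang (2016) obtain half of the optimal revenue, and Derakhshan, Pennock, and Slivkins (2020) obtain a $0.63$ fraction in multi-unit auctions. Theorem 4 shows that coupons admit no such constant unless P = NP. Our warm-up adapts the best-of-two argument of Roughgarden and Wang, which goes back to Ronen (2001). Ranking by bid minus a price is the anchoring rule of Roberts et al. (2013) and Thompson and Leyton-Brown (2013).

Negative prices also appear in item pricing. Selling below cost can raise profit by a logarithmic factor (Balcan et al. 2007), and optimizing such prices is hard to approximate (Popat and Wu 2012). The recursive pattern of scales in Theorem 4 resembles the gap examples in that literature, but we do not use their results.

## Preliminaries

### VCG Auction with Coupons

There are $n$ bidders and $m<n$ slots with click-through rates $1\ge\alpha_1\ge\dots\ge\alpha_m\ge0$. Put $\alpha_j=0$ for $j>m$ and $d_k=\alpha_k-\alpha_{k+1}$. A bidder with value $v_i\ge0$ and coupon $c_i\ge 0$ has the dominant bid $b_i=v_i+c_i$. Let $(j)$ denote the $j$-th highest bidder, with ties broken toward smaller coupons. By Equation (4) of Shen et al. (2021), the revenue is

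$$\sum_{k=1}^m d_k\sum_{j=1}^k\big(b_{(k+1)}-c_{(j)}\big).\tag{1}$$

Adding a constant to all coupons does not change (1). We may therefore use arbitrary real coupons and shift them at the end.

### Optimization Formulation

The input consists of $T$ auctions with rational values $v^t$ and rates $\alpha^t$. Let $Rev(c)$ be the average of (1), and let $OPT=\sup_c Rev(c)$. An algorithm has *ratio* $\rho$ if its output satisfies $\rho\cdot Rev(c)\ge OPT$. We write $\log$ for $\log_2$ and $x^+=\max\{x,0\}$.

A *sub-auction* $s=(t,k)$ has $k$ identical slots, values $v^s=v^t$ and weight $w_s=d^t_k/T$. Call $r_i=-c_i$ the *handicap* of bidder $i$, and call $z_s=-b_{(k+1)}$ the *level* of $s$. Each bidder in the winner set $W_s$ pays $r_i-z_s\le v_i^s$. If $R_s$ is the sum of these payments, then $Rev=\sum_s w_sR_s$.

All proofs are in the supplementary materials at the end.

## Problem Analysis

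In this section, we show why one coordinate at a time is not enough, and then state three tools.

**Example 1.** Take one auction with $\alpha=(1,1)$ and $v=(1,0,0,0)$. Zero coupons earn $0$, and raising any single coupon to $y>0$ earns $-y$. Coordinate descent from zero therefore never moves. Yet $c=(0,1,1,1)$ earns $1$.

For $x\in\mathbb R$, define

$$A(x)=\{i:r_i\le x\},\qquad \Phi(x)=\sum_i(x-r_i)^+=\int_{-\infty}^x|A(y)|\,dy.$$

Bidder $i$ is *active at $x$* in $s$ if $r_i-v_i^s\le x$. Thus $z_s\le x$ exactly when at least $k+1$ bidders are active at $x$.

**Lemma 1.** *Every sub-auction satisfies*

$$R_s=\int_{z_s}^\infty|W_s\setminus A(x)|\,dx-\Phi(z_s).$$

*Call these two terms its gain and its loss. In any auction, the losses weighted by $d_k$ sum to at most $Z=\int|A(x)|\,\alpha_{|A(x)|}\,dx$. If all values are zero, the revenue is exactly $-Z$.*

**Lemma 2.** *Let $z\ge z_s$, and let $B$ be a set of at most $k$ bidders with $0\le r_i-z\le v_i^s/2$. Then $R_s\ge\sum_{i\in B}(r_i-z)-\Phi(z)$.*

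Fix a set $H_s$ of $k$ bidders with the highest values in $s$, and let $\beta_s$ be the $(k+1)$-th highest value. The revenue without coupons is $V=\sum_s w_sk\beta_s$. Define

$$\mathrm{dem}_i(p)=\sum_{s:\ i\in H_s,\ v_i^s\ge p}w_s,\qquad P_i=\max_{p\ge0}\,p\cdot\mathrm{dem}_i(p),\qquad P=\sum_iP_i.$$

**Lemma 3.** *Fix $i$, $t\ge0$ and $R\ge1$. For every $s$ with $i\in H_s$, let $p_s\in\{0\}\cup[t/R,t]$ satisfy $p_s\le v^s_i$. Then $\sum_s w_sp_s\le(1+\ln R)P_i$.*

## Warm up

Our first algorithm never pays a subsidy.

**Algorithm 1.**

1. For each $i$, find a price $p_i$ attaining $P_i$ among the values of $i$.
2. Give handicap $p_i/2$ to the $n-m-1$ bidders with the largest $P_i$, and handicap $0$ to the others.
3. Return the better of this solution and zero coupons.

**Theorem 1.** *If $n\ge m+2$, Algorithm 1 runs in polynomial time and has ratio $1+2\Gamma$, where $\Gamma=\frac{n(1+\ln m)}{n-m-1}$.*

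## Solution for Large Markets

In this section, we use a small group of subsidized bidders to restrict supply. Let $n\ge 2m+2$, and let $U$ be an ordered group of $m+1$ bidders. In the *auxiliary market* of $U$, the values of $U$ are replaced by zero and all other values are halved. A *schedule* gives coupons $f_1\ge\dots\ge f_{m+1}\ge0$ to $U$ and coupon zero to everyone else.

**Lemma 4.** *The true revenue of a schedule is at least its auxiliary revenue. A schedule with maximum auxiliary revenue can be found in polynomial time.*

**Algorithm 2.**

1. Form $\lfloor n/(m+1)\rfloor$ disjoint groups of $m+1$ bidders.
2. For each group, compute a schedule with maximum auxiliary revenue.
3. Return the best, in true revenue, of these schedules and the output of Algorithm 1.

**Theorem 2.** *If $m\ge3$ and $n\ge m^3$, Algorithm 2 runs in polynomial time and has ratio $O(\sqrt{\log m}\,\log\log m)$.*

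## Limits of Approximation

We first show that Theorem 1 is tight when few bidders lose.

**Theorem 3.** *For every $\varepsilon\in(0,1)$ there is $\gamma>0$ with the following property. Let $\ell$ be a polynomial-time computable integer function with $2\le\ell(m)\le m^{1-\varepsilon}$ for large $m$. On instances with $n=m+\ell(m)$, achieving ratio $\gamma\Gamma$ is NP-hard, even if every click-through rate is $1$.*

The assumption $n\ge m+2$ in Theorem 1 is also necessary.

**Proposition 1.** *For $n=m+1$ and general click-through rates, deciding whether $OPT>0$ is NP-hard.*

In large markets, almost any bidder can be used to restrict supply. Different click-through rates still make the problem hard.

**Theorem 4.** *Fix $C\ge2$, and consider instances with $n\ge m^C$ in which all auctions share one vector of click-through rates.*

*(a) Achieving any ratio that is a constant independent of $m$ is NP-hard.*

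*(b) For some $\gamma>0$, no polynomial-time algorithm has ratio $\gamma\sqrt{\log\log m}$ for all large $m$, unless every problem in NP can be solved in quasi-polynomial time.*

## Conclusion

We have determined the approximability of coupon design up to a constant factor when $2\le n-m\le m^{1-\varepsilon}$. For $n\ge m^3$, the best polynomial-time ratio is sublogarithmic, but it is unbounded unless P = NP. Our bounds in that regime do not match, and the exact growth rate remains open.

## Supplementary Materials

Notation introduced inside a proof is local to it unless we refer back to that proof.

### Proofs of Lemmas 1–3

*Lemma 1.* The integral is the sum of the positive payments. Every bidder with $r_i<z_s$ wins, so the negative payments sum to $-\Phi(z_s)$. The level is at most the $(k+1)$-th smallest handicap, so $x<z_s$ implies $|A(x)|\le k$. Since $\sum_{k\ge j}d_k=\alpha_j$, the weighted loss is at most $Z$. If all values are zero, the implication is an equivalence and no payment is positive. ∎

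*Lemma 2.* We have

$$R_s=k(z-z_s)+\sum_{i\in W_s}(r_i-z)\ge k(z-z_s)+\sum_{i\in B\cap W_s}(r_i-z)-\Phi(z).$$

A loser $i\in B$ has $z_s\le r_i-v_i^s$, so $z-z_s\ge v_i^s-(r_i-z)\ge r_i-z$. The first term therefore covers all losers in $B$. ∎

*Lemma 3.* For $t>0$, the sum is at most $(t/R)\,\mathrm{dem}_i(t/R)+\int_{t/R}^t\mathrm{dem}_i(p)\,dp$. Now use $\mathrm{dem}_i(p)\le P_i/p$. ∎

### Proof of Theorem 1

Take any handicaps, shifted so that the smallest is $0$. One of the $k+1$ highest bidders is outside $H_s$, so $z_s\ge-\beta_s$. A winner outside $H_s$ pays at most $\beta_s$.

If $z_s\le0$, each winner has $r_i\le v_i^s$ and pays at most $r_i+\beta_s$.

If $z_s>0$, a bidder with handicap $0$ wins and pays $-z_s$. Any other winner whose payment $p$ is below $r_i/m=(p+z_s)/m$ has $(m-1)p<z_s$. There are at most $m-1$ such winners, so together they pay at most $z_s$. Each remaining payment lies in $[r_i/m,r_i]$.

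In both cases $R_s\le k\beta_s+\sum_{i\in H_s}p_{s,i}$, for some $p_{s,i}\in\{0\}\cup[r_i/m,r_i]$ with $p_{s,i}\le v_i^s$. Lemma 3 gives

$$OPT\le V+(1+\ln m)P.$$

In step 2 of the algorithm, $m+1$ bidders receive handicap $0$, so $z_s\le0$ and $\Phi(0)=0$. Apply Lemma 2 with $z=0$ to the selected bidders $i\in H_s$ with $v_i^s\ge p_i$. The revenue is at least $\frac{n-m-1}{2n}P$. Zero coupons earn $V$, and the ratio follows. ∎

### Proof of Lemma 4

Let $u\ge0$ be the $(k+1)$-th highest auxiliary bid in $s$. True bids are at least auxiliary bids, so $-u\ge z_s$. An auxiliary winner with a positive payment is outside $U$, pays $u$ and has $v_i^s\ge2u$. Lemma 2, applied to these winners with $z=-u$, proves the first claim.

Let $\hat v_1\ge\hat v_2\ge\cdots$ be the auxiliary values outside $U$, and put $\hat v_0=\infty$. Counting the bids above each threshold gives

$$u=\hat v_{k+1}+\sum_{l=1}^{k+1}\big(\min\{f_l,\hat v_{k+1-l}\}-\hat v_{k+2-l}\big)^+.$$

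The auxiliary revenue of $s$ is $ku-\sum_{l\le k}f_l\mathbf 1[f_l>\hat v_{k+1-l}]$. Hence the objective is a sum of functions of the individual $f_l$. Each is upper semicontinuous and piecewise linear, with breakpoints among $0$ and the halved values. The objective is bounded above because payments do not exceed values.

A maximal block of equal coupons that is not at a breakpoint can therefore be moved, without loss, until it reaches a breakpoint or another block. So some optimal schedule uses only breakpoints. Dynamic programming over the pairs $(l,f_l)$ finds it. ∎

### Proof of Theorem 2

By Theorem 1, we may assume that $m$ is large. Let $F\ge0$ be the largest auxiliary revenue over all groups, and let $S=V+P+F$. The algorithm earns $\Omega(S)$, by Lemma 4 and the proof of Theorem 1.

Put $J=\lceil\log(m+1)\rceil$. Fix any solution with $Rev\ge0$, and shift and renumber so that $0=r_1\le\dots\le r_n$. We show that $Rev=O(S\sqrt J\log J)$.

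**Step 1: splitting the payments.** For $0\le j\le J$, put $y_j=r_{2^j}$ and $a_j=\Phi(y_j)/2^j$. The *class* of bidder $i$ is $\min\{J,\lfloor\log i\rfloor\}$. Let $I_s$ consist of the $k+1$ highest bidders. It contains at most $2^j$ bidders of class $j$.

Assign to each $i\in I_s$ the possibly empty interval $(z_s^+,r_i)$. Its length is at most $v_i^s$. If $i\in H_s$, its class is $j$, and $y_j-z_s^+\ge a_j$, call $(z_s^+,y_j)$ its *main part*. All other parts of these intervals are *residual*.

For a set $X$, let $\mathsf{Main}_s(X)$ and $\mathsf{Res}_s(X)$ be the total lengths of the main and residual parts inside $X$. Let $\mathsf{Loss}_s(X)=\int_{X\cap(0,z_s^+)}|A(x)|\,dx$. Omitting $s$ means summing with weights $w_s$, and omitting $X$ means $X=\mathbb R$. Since $z_s\ge-\beta_s$, Lemma 1 gives

$$Rev\le V+\mathsf{Main}+\mathsf{Res}-\mathsf{Loss}.\tag{2}$$

Both $\mathsf{Main}$ and $\mathsf{Loss}$ are supported on $[0,y_J)$.

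We next bound $\mathsf{Res}$. Bidders outside $H_s$ contribute at most $\sum_sw_s(k+1)\beta_s\le2V$. An interval with a main part has residual length $r_i-y_j$, which does not depend on $s$. These contribute at most $P$.

Every other nonempty interval has length $p<t_i:=r_i-y_j+a_j$. Put $R=(J+1)^2+1$. By Lemma 3, those with $p\ge t_i/R$ contribute at most $(1+\ln R)P$. For the rest,

$$\Phi(z_s^+)\ge\sum_{l\le2^j}(z_s^+-r_l)=2^j(t_i-p)\ge2^j(R-1)p.$$

Summing over the $J+1$ classes, we obtain

$$\mathsf{Res}\le2V+(2+\ln R)P+\mathsf{Loss}/(J+1).\tag{3}$$

**Step 2: cells.** For $x\in[0,y_J)$, define

$$a(x)=\min\{y_j+a_j-x:\ y_j>x\}.$$

If $x$ lies in the main part of a bidder $i$ of class $j$, then

$$v_i^s\ge\max\{y_j-x,a_j\}\ge(y_j+a_j-x)/2\ge a(x)/2.\tag{4}$$

Writing $j(i)$ for the class of $i$, it follows that

$$\mathsf{Main}(X)\le\sum_i2P_i\int_{X\cap[0,y_{j(i)})}\frac{dx}{y_{j(i)}+a_{j(i)}-x}.\tag{5}$$

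As $x$ increases, the largest index $j$ attaining $a(x)$ stays the same until $x$ reaches $y_j$. So $[0,y_J)$ splits into segments $[y_{j'},y_j)$ on which $a(x)=y_j+a_j-x$. Here $j'<j$ are consecutive terms of an increasing sequence starting at $0$.

Since $\Phi(y_j)\ge2^{j'}(y_j-y_{j'})$, we have $a_j<a(x)\le2^{j-j'+1}a_j$ on such a segment. Split the segment into *cells* according to the *order* $\lfloor\log a(x)\rfloor$. This gives at most $j-j'+2$ cells, so there are at most $3J$ cells in total. A cell of order $t$ has length at most $2^t$.

Each cell contributes at most $1$ to an integral in (5), so $\mathsf{Main}\le6JP$. Combining this with (2), (3) and $Rev\ge0$ gives

$$\mathsf{Main}+\mathsf{Loss}=O(SJ),\qquad\mathsf{Res}=O(S\log J).\tag{6}$$

**Step 3: chains.** A *chain* is a family of cells whose orders strictly decrease from left to right. We identify a chain with its union. Repeatedly remove a chain with the most cells. This gives chains $X_1,X_2,\dots$ with $n_1\ge n_2\ge\cdots$ cells.

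Consider the cells that remain just before $X_h$ is removed. As in the Erdős–Szekeres argument, label each by the size of the longest chain ending there. This splits them into $n_h$ families, each with nondecreasing orders.

Fix one family and a class $j$. Let $t$ be the order of the family's rightmost cell that meets $[0,y_j)$. The part of the family inside $[0,y_j)$ has length at most $3J2^t$, and $y_j+a_j-x\ge2^t$ throughout that part. It therefore contributes at most $\ln(1+3J)$ to the integral in (5). Hence

$$\sum_{h'\ge h}\mathsf{Main}(X_{h'})\le2Pn_h\ln(1+3J).$$

Apply Cauchy–Schwarz within each range $2^l\le h<2^{l+1}$, and then across the $O(\log J)$ ranges. Since $\sum_l2^ln_{2^l}\le6J$,

$$\sum_h\sqrt{\mathsf{Main}(X_h)}\le\sum_l\sqrt{2^{l+1}Pn_{2^l}\ln(1+3J)}=O(\sqrt{PJ}\log J).\tag{7}$$

**Step 4: a schedule for each chain.** Put $\eta=J^{-1/2}$. We claim that every chain $X$ satisfies

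$$\Psi(X):=(1-\eta)\mathsf{Main}(X)-(1+\eta)\mathsf{Loss}(X)-\tfrac2\eta\mathsf{Res}(X)\le16\sqrt{F\cdot\mathsf{Main}(X)}.\tag{8}$$

Fix $0<\lambda\le1/16$, and let $\varphi(x)$ be $\lambda$ times the length of $X\cap(x,\infty)$. Orders decrease along $X$, so $\varphi(x)\le2\lambda a(x)$ for $x\in X$. By (4),

$$v_i^s\ge4\varphi(x)\quad\text{if }x\in X\text{ lies in the main part of }i.\tag{9}$$

Give a group $U$ the schedule $f_l=\varphi(r_{\lceil l/(1+\eta)\rceil})$. Exactly $\min\{m+1,\lfloor(1+\eta)|A(x)|\rfloor\}$ indices $l$ satisfy $r_{\lceil l/(1+\eta)\rceil}\le x$. Thus at least this many members of $U$ bid at least $\varphi(x)$. Moreover, for $u\ge0$,

$$\sum_l(f_l-u)^+\le(1+\eta)\lambda\int_{\{x\in X:\ \varphi(x)>u\}}|A(x)|\,dx.\tag{10}$$

Fix $s$. Let $\hat u$ be its $(k+1)$-th highest auxiliary bid, and put $\varphi_0=\varphi(z_s^+)$ and $u=\min\{\hat u,\varphi_0\}$. Let $B\subseteq H_s$ consist of the bidders whose main parts meet $X$ in positive length. Letting $x$ decrease to $\inf(X\cap(z_s^+,\infty))$ in (9) shows that they have $v_i^s\ge4\varphi_0$. Lemma 2, applied in the auxiliary market with $z=-u$, bounds the auxiliary revenue of $s$ below by

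$$|B|u-\sum_l(f_l-u)^+.\tag{11}$$

*The first term.* Suppose $U\cap I_s=\emptyset$. Each member of $I_s$ outside $A(z_s^++2\varphi_0)$ has auxiliary value at least $\varphi_0$. Together with $U$, these bidders supply $k+1$ bids of at least $\varphi(z_s^++2\varphi_0)\ge(1-2\lambda)\varphi_0$. Each main part has length at most $\varphi_0/\lambda$ inside $X$. Therefore

$$|B|u\ge(1-2\lambda)\lambda\,\mathsf{Main}_s(X).$$

If $U$ meets $I_s$, we use only $|B|u\ge0$.

*The second term.* Points $x<z_s^+$ contribute at most $\mathsf{Loss}_s(X)$ to the integral in (10). Consider $x\in X$ with $x>z_s^+$ and $\varphi(x)>u$. Then $u=\hat u$, so at most $k$ auxiliary bids reach $\varphi(x)$. Hence at most $k-\lfloor(1+\eta)|A(x)|\rfloor$ bidders outside $U$ reach it.

On the other hand, $|I_s\setminus A(x)|\ge k+1-|A(x)|$. So more than $\eta|A(x)|$ members of $I_s\setminus A(x)$ either belong to $U$ or have auxiliary value below $\varphi(x)$. The interval of each such bidder contains $x$. By (9), either $x$ is residual for that bidder or the bidder belongs to $U$.

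Let $\mathsf{Main}_s^U$ count only the main parts of members of $U$. We conclude that

$$\sum_l(f_l-u)^+\le(1+\eta)\lambda\,\mathsf{Loss}_s(X)+\frac{2\lambda}{\eta}\big(\mathsf{Res}_s(X)+\mathsf{Main}^U_s(X)\big).$$

*Averaging.* Choose $U$ uniformly among the $g\ge m^2-m$ groups. It contains a given bidder with probability at most $1/g$, and it meets $I_s$ with probability at most $(m+1)/g$. For large $m$, we have $(m+1)/g+2/(\eta g)\le\eta$. Averaging (11) and summing over $s$ therefore gives

$$\Psi(X)\le F/\lambda+2\lambda\,\mathsf{Main}(X).$$

If $\mathsf{Main}(X)>256F$, take $\lambda=\sqrt{F/\mathsf{Main}(X)}$, or let $\lambda\to0$ when $F=0$. Otherwise use $\Psi(X)\le\mathsf{Main}(X)$. This proves (8).

Finally, sum (8) over the chains and use (2), (6) and (7):

$$Rev\le V+\eta(\mathsf{Main}+\mathsf{Loss})+(1+\tfrac2\eta)\mathsf{Res}+O(\sqrt{FPJ}\log J)=O(S\sqrt J\log J).\qquad∎$$

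### The Starting Problem for the Reductions

We use the gap hardness of vertex cover in cubic graphs (Alimonti and Kann 2000; Chlebík and Chlebíková 2006). There is a rational $\zeta\in(0,1/2)$ for which the following is NP-hard. Given a 3-regular graph $G$ on $N$ vertices and an integer $\tau$, distinguish between:

- **Yes:** $G$ has a vertex cover of size $\tau$.
- **No:** every vertex cover has size at least $\tau+\zeta N$.

We may assume that $N$ is large and $N/2\le\tau\le(1-\zeta)N$. Write $E=3N/2$ for the number of edges. Adding one endpoint of each uncovered edge turns any vertex set $Y$ into a cover. So in the No case,

$$|Y|+\#\{\text{edges not covered by }Y\}\ge\tau+\zeta N.\tag{12}$$

### Proof of Theorem 3

**Construction.** Put $m=N^{\lceil4/\varepsilon\rceil}$, $\ell=\ell(m)$, $L=\lfloor(\varepsilon/4)\log m\rfloor$ and $\Delta=\lceil\zeta N\rceil$.

A *gadget* has one bidder per vertex, $E-\tau-\Delta+1$ *base* bidders, and $\ell-2$ private *padding* bidders per edge. For $a=0,\dots,L-1$, create $2^a$ gadgets of scale $a$, all disjoint. They use at most $2^LE\ell=O(m^{1-\varepsilon/2})$ bidders. Add bidders until $n=m+\ell$.

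The dataset has $n$ auctions in which all values are zero. It also has one *test* auction for each edge of each gadget. The *zero set* of a test consists of the two endpoints, the gadget's base and the edge's padding. These bidders have value $0$. All others have value $2^{-a}$, where $a$ is the gadget's scale. There are at most $2^LE=o(m)$ tests. We compute total rather than average revenue.

**Yes case.** In each gadget of scale $a$, give coupon $2^{-a}$ to the base and to a cover of size $\tau$. The coupons sum to $L(E-\Delta+1)$. In a test of scale $a$, at most $\ell-1$ bids are below $2^{-a}$, so $b_{(m+1)}\ge2^{-a}$. By (1), the revenue is at least

$$LEm-(n+2^LE)L(E-\Delta+1)\ge\zeta NmL/2,$$

since $n+2^LE=(1+o(1))m$.

**No case.** Say that a set $A$ *passes* a test if it omits at most $\ell-1$ members of the zero set. We claim that $A$ passes at most $|A|$ tests.

Charge each test whose padding meets $A$ to one of those padding bidders. For any other passed test, $A$ omits at most one bidder among the base and the two endpoints. It therefore covers the edge and contains at least $E-\tau-\Delta$ base bidders. By (12), a set of $y$ vertices covers at most $E-\tau-\Delta+y$ edges. So in each gadget these tests can be charged to distinct base and vertex bidders in $A$. This proves the claim.

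Now take any handicaps, shifted so that the $(m+1)$-th smallest is $0$. All levels are at most $0$. We use Lemma 1.

At $x<0$, the zero auctions lose at rate $n|A(x)|$. A test gains at rate at most $m$, and it gains only if $A(x)$ passes it. By the claim, the net contribution of $x<0$ is nonpositive.

The gain from $x\ge0$ is the sum of the winners' positive handicaps. At most $\ell-1$ bidders have $r_i>0$, and such a bidder wins only if $v_i\ge r_i$. Each therefore contributes at most $r_i\sum_{a:\,2^{-a}\ge r_i}2^aE\le2E$.

The total revenue is thus at most $3N(\ell-1)$. The two cases differ by a factor of at least $\zeta mL/(6(\ell-1))=\Omega(\varepsilon\Gamma)$. ∎

### Proof of Proposition 1

Take the preceding instance with $\ell=2$, and add an $(m+1)$-th slot with rate $1/n$. There is now one more bidder than there are slots. The lower bound in the Yes case falls by at most $LE$, so it stays positive.

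In the No case, consider any $x$. If $|A(x)|\le m$, the zero auctions lose at rate $n|A(x)|$. At most $|A(x)|$ tests gain, each at rate at most $n$. If $|A(x)|=m+1$, the zero auctions lose at rate $m+1$, and each of the $o(m)$ tests gains at rate at most $1$. If $|A(x)|=n$, there is no gain. Hence $OPT=0$. ∎

### Proof of Theorem 4

The intended solution earns revenue from many gaps between consecutive handicaps. In the No case, a profitable gap will prevent certain earlier gaps from being profitable. We first allow weighted auctions, and remove the weights at the end.

**Parameters.** Fix an integer $L\ge100/\zeta$, and put

$$\delta=1/L,\quad h=L^2,\quad K=2^h,\quad\Lambda=K^2,\quad M=N\Lambda^{3h},$$

$$\sigma=\tau/N,\qquad\theta=1-\delta+\delta(\sigma-\zeta/6)\in[1-\delta,1].$$

For $1\le e\le K$, let $\omega_e=2^{\nu(e)}$ be the largest power of two dividing $e$, and put $g_e=\Lambda^{\nu(e)}$. For $e<K$, put $\mathrm{par}(e)=e+\omega_e$, as in a Fenwick tree. Let $\mathrm{Anc}(e)$ consist of the first $L$ iterates of $\mathrm{par}$ after $e$, stopping once $K$ has been included. We use the following elementary facts.

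- $\sum_{e<K}\omega_e=hK/2\le K^2$.
- If $e<f<\mathrm{par}(e)$, then $\nu(f)<\nu(e)$.
- If $b\in\mathrm{Anc}(e)$ and $e\le f<b$, then $\nu(f)<\nu(b)$.
- For fixed $f$, the indices $e$ with $e\le f<\mathrm{par}(e)$ have distinct $\nu(e)$.

Put $D_0=0$. For $\lambda=1,\dots,K$, define

$$k_\lambda=M^\lambda D_{\lambda-1},\qquad D_\lambda=D_{\lambda-1}+k_\lambda+\tau Q_\lambda,$$

where $Q_\lambda$ is the least power of two that is at least $M(k_\lambda+1)$. Then $2k_\lambda<D_\lambda\le(1+2/M)\tau Q_\lambda$. Let $q_e$ be the power of two in $(D_e/4,D_e/2]$.

**Slots.** There are $m=k_K=M^{O(K^2)}$ slots, so $1+\ln m\le M$ for large $N$. For $e<K$, *band $e$* is the range $k_e<j\le k_{e+1}$. In this band, set

$$\alpha_j=\frac{\theta\omega_e}{g_e\min\{j,D_e\}}.$$

Since $\Lambda^{-h}\le\theta\omega_e/g_e\le1$, the numbers $\mu_\lambda=k_\lambda d_{k_\lambda}$ satisfy

$$M^\lambda/(2\Lambda^h)\le\mu_\lambda\le M^\lambda\qquad(2\le\lambda\le K).\tag{13}$$

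In particular, $\alpha$ is nonincreasing.

**Bidders.** For each $\lambda$, create $k_\lambda$ *buyers* of type $\lambda$. For each vertex of $G$, also create $Q_\lambda$ *clones* of type $\lambda$. Add bidders whose value is always zero until $n\ge m^C$.

**Auctions.** There is an auction of weight $1$ in which all values are zero. The other auctions are tests, defined as follows.

Fix $e<K$. For each $b\in\mathrm{Anc}(e)$, divide the type-$b$ clones of each vertex $v$ into blocks of size $q_e$. Let $Y(b,v,j)$ be the block numbered $j$ modulo $Q_b/q_e$. Draw $j$ uniformly from $\{0,\dots,Q_K/q_e-1\}$. Then draw a set $Y$ and an allowance $a$:

- With probability $1-\delta$, choose a uniform $b\in\mathrm{Anc}(e)$ and a uniform edge $uv$. Set $Y=Y(b,u,j)\cup Y(b,v,j)$ and $a=q_e$.
- With probability $\delta$, choose a uniform vertex $v$. Set $Y=\bigcup_{b\in\mathrm{Anc}(e)}Y(b,v,j)$ and $a=0$.

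For each outcome and each $\lambda$ with $e<\lambda\le\mathrm{par}(e)$, create an *$(e,\lambda)$-test* of weight $\Pr[\text{outcome}]/(g_e\mu_\lambda)$. In this test, each type-$b$ clone in $Y$ has value $g_b/K$. Exactly $k_\lambda+1-D_e-|Y|+a$ buyers of type $\lambda$ have value $2g_e$. All other values are zero.

This number of buyers lies between $0$ and $k_\lambda$, because $a\le|Y|\le LD_e$ and $D_e\le k_\lambda/M^2$. A test has at most $k_\lambda$ positive values, each at most $\Lambda^h$. Its clones have total value at most $k_\lambda/M$.

The *main* sub-auction of the test is the one with $k_\lambda$ slots. Its weight, including the factor $d_{k_\lambda}$, is $\Pr[\text{outcome}]/(g_ek_\lambda)$. There are at most $K^2$ pairs $(e,\lambda)$. By (13), the tests of one pair have total weight at most $2\Lambda^h/M^\lambda$. All $o(1)$ terms below are $O(1/N)$, uniformly in $L$.

**Yes case.** Fix a cover of size $\tau$, and put $x_\lambda=\sum_{e<\lambda}g_e$. Give handicap $x_\lambda$ to the type-$\lambda$ buyers and to the type-$\lambda$ clones of cover vertices. Give everyone else handicap $x_K$. Then $|A(x)|=D_e$ on $[x_e,x_{e+1})$, so $Z=\theta hK/2$. By Lemma 1, the total loss over all auctions is at most $Z+o(1)$.

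Consider an $(e,\lambda)$-test. We have $x_\lambda-x_e\le2g_e$, and $x_b-x_e\le g_b/K$ for $b\in\mathrm{Anc}(e)$. Thus its positive-valued buyers and its clones of cover vertices are active at $x_e$.

With probability at least $1-\delta+\delta\sigma$, at most $a$ members of $Y$ are inactive at $x_e$. Counting also the $D_e$ members of $A(x_e)$, at least $k_\lambda+1$ bidders are then active. The main sub-auction gains at least $g_e(k_\lambda-D_e)$ on $[x_e,x_{e+1})$.

Each $e$ has $\omega_e$ choices of $\lambda$. The revenue is therefore at least

$$(1-\delta+\delta\sigma-\theta)\frac{hK}{2}-o(1)=\frac{\zeta LK}{12}-o(1).\tag{14}$$

**No case.** Fix arbitrary handicaps. We show that the revenue is at most $17K$.

*Sub-auctions other than the main ones.* From the definition of $\alpha$ and (13),

$$\sum_{k<k_\lambda}kd_k+k_\lambda\alpha_{k_\lambda+1}\le2M^{\lambda-1}+\ln m+1\le3M^{\lambda-1}.$$

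So the other sub-auctions of an $(e,\lambda)$-test gain at most $3\Lambda^hM^{\lambda-1}$ before the test's weight is applied. Their total weighted gain is at most $6K^2\Lambda^{2h}/M=o(1)$.

*Gains above a fixed threshold.* Let $y_\lambda$ be the $(k_\lambda+1)$-th smallest handicap. The main sub-auction of an $(e,\lambda)$-test has level at most $y_\lambda$. Its gain from $x\ge y_\lambda$ is the sum of $(r_i-y_\lambda)^+$ over the winners, and each term is at most that winner's value.

Clones contribute $o(1)$ in total. A type-$\lambda$ buyer with $p=r_i-y_\lambda>0$ contributes at most

$$\sum_{e:\ e<\lambda\le\mathrm{par}(e),\ 2g_e\ge p}\frac{p}{g_ek_\lambda}\le\frac4{k_\lambda},$$

because these $g_e$ are distinct powers of $\Lambda$. All buyers together contribute at most $4K$.

*The remaining gains.* Let $\psi_e(x)$ be the total weighted gain rate at $x$ of the main sub-auctions of the $(e,\lambda)$-tests with $x<y_\lambda$. The gain of each such sub-auction is at most its total value, which is at most $3g_ek_\lambda$. Hence

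$$\psi_e(x)\le\omega_e/g_e,\qquad\int\psi_e(x)\,dx\le3\omega_e.\tag{15}$$

Put $\mathrm{net}(x)=\sum_e\psi_e(x)-|A(x)|\alpha_{|A(x)|}$. Keeping only the loss of the zero auction, we have shown that

$$\text{revenue}\le4K+o(1)+\int\mathrm{net}(x)\,dx.\tag{16}$$

A test contributes to $\psi_e(x)$ only if at least $k_\lambda+1$ bidders are active at $x$. This requires

$$\#\{\text{members of }Y\text{ inactive at }x\}\le a+|A(x)|-D_e.\tag{17}$$

In particular, $|A(x)|\ge D_e/2>k_e$. Also $|A(x)|\le k_\lambda$, since $x<y_\lambda$. So $|A(x)|$ lies in a band $f$ with $e\le f<\mathrm{par}(e)$.

For a fixed band $f$, the indices $e<f$ of this kind have distinct $\nu(e)>\nu(f)$. Their rates sum to at most $(4/\Lambda)\omega_f/g_f\le\delta^2\omega_f/g_f$. Therefore, when $|A(x)|$ lies in band $f$,

$$\mathrm{net}(x)\le\psi_f(x)+\frac{\omega_f}{g_f}\Big(\delta^2-\theta\max\Big\{1,\frac{|A(x)|}{D_f}\Big\}\Big).\tag{18}$$

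If $|A(x)|$ lies in no band, then $\mathrm{net}(x)=0$.

Let $X_f$ be the set of $x$ with $|A(x)|$ in band $f$ and $\mathrm{net}(x)>0$. On $X_f$, (15) and (18) give

$$\mathrm{net}(x)\le\frac{2\delta\omega_f}{g_f},\qquad|A(x)|\le(1+2\delta)D_f,\qquad\psi_f(x)\ge\frac{\omega_f}{2g_f}.\tag{19}$$

By (15) again, $X_f$ has length at most $6g_f$. Call $f<K$ *live* if $X_f$ has length greater than $g_f/K$.

**Claim.** *If some $b\in\mathrm{Anc}(e)$ is live, then $X_e=\emptyset$.*

*Proof.* Suppose $x\in X_e$. Since $b>e$, all of $X_b$ lies to the right of $x$. So $X_b$ contains a point $x'\ge x+g_b/K$. Every type-$b$ clone that is active at $x$ belongs to $A(x')$. By (19),

$$|A(x')|\le(1+2\delta)D_b\le(\sigma+3\delta)NQ_b.$$

Let $\chi(v,j)$ be the fraction of $Y(b,v,j)$ that lies in $A(x')$. For a uniform index $j$ and a uniform vertex $v$ or edge $uv$, put

$$p_1=\Pr[\chi(v,j)\ge1-8\delta],\qquad p_2=\Pr[\chi(v,j)\ge\tfrac14],$$

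$$p_3=\Pr[\chi(u,j)<\tfrac14\text{ and }\chi(v,j)<\tfrac14].$$

The mean of $\chi$ is at most $\sigma+3\delta$ and at least $(3p_1+p_2)/4-8\delta$. Applying (12) for each $j$ gives $p_2+\frac32p_3\ge\sigma+\zeta$. Together these yield

$$p_1-p_3/2\le\sigma-\zeta/3+15\delta.$$

By (19), the right side of (17) is at most $a+8\delta q_e$. A vertex outcome therefore satisfies (17) only if $\chi(v,j)\ge1-8\delta$. An edge outcome that uses $b$ satisfies it only if $\chi(u,j)+\chi(v,j)\ge1-8\delta\ge\frac12$. An edge outcome uses $b$ with probability at least $\delta$. So (17) holds with probability at most

$$(1-\delta)(1-\delta p_3)+\delta p_1\le1-\delta+\delta(p_1-p_3/2)\le\theta-\frac{\delta\zeta}6+15\delta^2\le\theta-\delta^2.$$

Thus $\psi_e(x)\le(\theta-\delta^2)\omega_e/g_e$. Now (18) gives $\mathrm{net}(x)\le0$, a contradiction. ∎

An orbit $i,\mathrm{par}(i),\mathrm{par}^2(i),\dots$ has at most $h=L^2$ terms below $K$. By the claim, its live terms are more than $L$ steps apart, so it has at most $L$ of them. Each $f$ lies on the orbits of the $\omega_f$ indices in $(f-\omega_f,f]$. Hence

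$$\sum_{f\text{ live}}\omega_f\le KL.$$

By (19), live bands contribute at most $12\delta\cdot KL=12K$ to (16). The other bands contribute at most $\sum_f2\delta\omega_f/K=L$. The revenue is therefore at most $16K+L+o(1)\le17K$. By (14), the two cases differ by a factor of at least $\zeta L/205$.

**Size.** The number of bidders and of weighted auctions is $m^{O(1)}$. Each $\mu_\lambda$ has numerator and denominator $m^{O(1)}$, so all weights have a common denominator $m^{O(K)}$. Repeating each auction in proportion to its weight gives an unweighted dataset of size $M^{O(K^3)}$ with the same gap.

For constant $L$, this size is polynomial in $N$. Since $L$ can be arbitrarily large, this proves (a).

For (b), take $L=\lfloor\sqrt{\log\log N}\rfloor$. Then $K\le\log N$ and $M\le N^2$ for large $N$, so the size is quasi-polynomial. Moreover, $\log\log m=O(\log\log N)=O(L^2)$. The gap is therefore $\Omega(\sqrt{\log\log m})$. ∎
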